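# Large margin methods beyond bounded tree-width: A Gap-ETH dichotomy for structured classification and Max-CSP approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which graphs the PAC-Bayesian margin bound of Bartlett, Collins, McAllester and Taskar can be attained efficiently for Markov random fields. We take the features to be integer vectors, written in unary, whose norm depends on the clique but not on its configuration, and we allow the graph to be preprocessed. If a class of graphs is fractionally tree-width-fragile, then for every fixed margin a polynomial-time learner attains the bound up to constants in its complexity terms, with no separability assumption. On every other class this is impossible under the non-uniform Gap Exponential Time Hypothesis (Gap-ETH). The lower bound rests on an unconditional structure theorem for classes that are not fragile, with no restriction on degrees or weights. It also answers a question of Romero, Wrochna and Živný for graph classes: under randomized Gap-ETH, the optimum of weighted Max-2-CSP over unbounded alphabets has a polynomial-time approximation scheme on a class of graphs if and only if the class is fractionally tree-width-fragile.

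## 1 Introduction

In structured classification the label $y$ of an input $x$ is a composite object, such as an assignment of values to the vertices of a Markov random field. A linear classifier predicts the labeling with the largest score $\langle \mathbf w,\Phi(x,y)\rangle$. Bartlett et al. [4], building on [22], gave a training algorithm and a margin bound for such classifiers. The bound holds on every graph. The algorithm needs marginals of Gibbs distributions, for which it relies on small tree-width. They left open whether the bound can be optimized directly.

For exact inference, bounded tree-width is essentially necessary [5, 11, 18], and training with approximate inference can fail [13]. However, the bound of [4] asks for less than exact inference. It charges the worst loss in a set $\mathcal C(x,\mathbf w,\gamma)$ of nearly optimal labelings, so any member of this set is an acceptable prediction. We determine when this slack can be exploited.

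The answer is Dvořák's *fractional tree-width fragility* [10]. A class of graphs has this property if the tree-width can be made bounded by deleting a random set that contains each vertex with small probability. Throughout, feature vectors are unary integer vectors whose norm does not depend on the configuration of their clique.

Our first result concerns fragile classes. For each fixed $\gamma$, after preprocessing the graph, we can find a member of $\mathcal C(x,\mathbf w,\gamma)$ in polynomial time. We can also learn a predictor that satisfies the margin bound for the *best* weight vector, up to constants in the complexity terms. This direction combines known ideas. The decoder uses Baker's method [3] in the manner of the certified algorithms of [2, 16]; see [14] for related work on stable inference. The learner uses Zhang's covering argument [23] and sample compression [15].

Our main result is the converse. On every class that is not fragile, both tasks are hard at some constant margin, assuming Gap-ETH (in non-uniform form for learning). The same proof applies to constraint satisfaction. Romero, Wrochna and Živný [20] showed that the optimum of Max-CSP has an approximation scheme on fragile classes, and asked whether the condition is necessary. We show that under Gap-ETH it is. Fragility thus plays the role for approximation schemes that bounded tree-width plays for exact solution in Grohe's theorem [11].

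Like Marx [18], we route the constraints of a hard formula through the given graph. The difficulty is that routes must be long, so a labeling that violates a small fraction of the edges can break nearly all of them. Our reduction tolerates this: it only needs the surviving routes to form a dense graph somewhere. Its use of random subsets of variables and clauses comes from [1, 9, 17]. We then show that every class that is not fragile supports routes with this property. Among vertices of comparable weight we use random walks, in the spirit of [7]. Between vertices of very different weight we use many light vertices in parallel, controlled by the weak reachability sets of [12].

Three problems remain open. The first is whether the preprocessing can always be done in polynomial time. The second is whether ETH can replace Gap-ETH. The third is the more general question in [20] about classes of valued structures, which our proof does not cover.

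## 2 The General Setting

### 2.1 Markov random fields and the margin bound

Let $G$ be a graph with vertex set $V$ and edge set $\mathcal E(G)$. An input $x$ on $G$ lists a finite label set for each vertex, a family of cliques, and a feature vector $\phi(x,c,a)\in\mathbb Z^d$ for each listed clique $c$ and each configuration $a$ of $c$. The size $|x|$ counts the integers in unary. Let $\ell$ be an upper bound on the number of pairs $(c,a)$. For a labeling $y$ with restriction $y_c$ to $c$, put

$$\Phi(x,y)=\sum_c\phi(x,c,y_c).$$

We assume that $x$ is *balanced*: the norm $\omega_c=\|\phi(x,c,a)\|$ does not depend on $a$. This holds for the usual features, which conjoin a vector of observations with an indicator of the configuration.[^1] The weighted Hamming distance of [4] is then

$$E(x,y,z)=2\sum_{c:\,y_c\ne z_c}\omega_c .$$

[^1]: Some such assumption is needed. Give forbidden configurations the feature $-1$ and all others the feature $0$. With the distance of [4] and $\gamma<1$, the set $\mathcal C(x,1,\gamma)$ then contains only feasible labelings whenever one exists. Finding a member is NP-hard even on planar graphs.

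Fix a loss $L(x,y,z)\in[0,1]$ that is computable in polynomial time. For a sample $S=((x_i,y_i))_{i\le n}$, define as in [4]

$$\mathcal C(x,\mathbf w,\gamma)=\{y:\ \langle \mathbf w,\Phi(x,y)\rangle\ge\langle \mathbf w,\Phi(x,z)\rangle-\gamma E(x,y,z)\text{ for all }z\},$$

$$\mathcal L(\mathbf w,\gamma,S)=\frac1n\sum_{i=1}^n\ \max_{z\in\mathcal C(x_i,\mathbf w,\gamma)}L(x_i,y_i,z).$$

Neither changes when all features of an input are multiplied by a positive number. We take $\gamma\in(0,1]$ rational.

Let $KL^{-1}(u,e)$ be the largest $p\le1$ for which the binary relative entropy $KL(\min\{u,1\}\,\|\,p)$ is at most $e$. Put $\tau=\lceil16/\gamma^2\rceil$. A learner *attains the margin bound* if, for every distribution $D$ and every $n\ge2\tau$, its output $f$ satisfies the following with probability at least $1-\delta$ over $S\sim D^n$:

$$\mathbf E_{D}\,L(x,y,f(x))\le KL^{-1}\!\left(\min_{\|\mathbf w\|\le1}\mathcal L(\mathbf w,\gamma,S)+\frac{2\tau}{n},\ \frac{\tau\ln(2n\ell+1)+\ln(1/\delta)}{n-\tau}\right).\tag{1}$$

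This has the form of the bound in [4], minimized over $\mathbf w$. The predictor $f$ need not be linear.

### 2.2 Fragile classes of graphs

A *$(\delta,k)$-cover* of $G$ is a distribution on sets $X\subseteq V$ such that $G-X$ always has tree-width at most $k$, and $\Pr[v\in X]\le\delta$ for every $v$. By Carathéodory's theorem, $|V|+1$ sets suffice. By the minimax theorem, a cover exists if and only if, for all vertex weights $\mu\ge0$, some $X$ with $\mu(X)\le\delta\mu(V)$ leaves tree-width at most $k$.

A class $\mathcal G$ is fractionally tree-width-fragile, or simply *fragile*, if for every $\delta>0$ there is a $k$ such that every $G\in\mathcal G$ has a $(\delta,k)$-cover.

**Example 1: Planar graphs.** Deleting the breadth-first layers in a random residue class modulo $r$ gives a $(1/r,O(r))$-cover [3]. More generally, every proper minor-closed class is fragile [6].

**Example 2: Expanders.** An infinite family of bounded-degree expanders is not fragile. Neither is a class of unbounded average degree.

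### 2.3 The dichotomy

We use the following form of Gap-ETH [8, 17]. The bound on occurrences is obtained from the usual form by the reduction of [19].

**Gap-ETH.** There are constants $\alpha,\eta\in(0,1)$ and $B$ with the following property. Consider 3-CNF formulas on $N$ variables, each occurring in between $1$ and $B$ clauses. Call a formula *far* if every assignment violates at least an $\eta$ fraction of its clauses. No randomized algorithm distinguishes satisfiable formulas from far ones in time $O(2^{\alpha N})$.

The stronger *non-uniform* Gap-ETH says the same of circuits of size $O(2^{\alpha N})$.

An instance of Max-2-CSP on $G$ lists a label set for each vertex, and a relation and a nonnegative weight for each edge. Its optimum is the largest total weight of relations satisfied by one labeling. An algorithm works *after preprocessing* if it receives a string of length polynomial in $|V|$ that depends only on $G$ and $\gamma$.

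**Theorem 1.** *Assume non-uniform Gap-ETH. For any class $\mathcal G$ of graphs, the following are equivalent.*

1. *$\mathcal G$ is fragile.*
2. *For every $\gamma$, a member of $\mathcal C(x,\mathbf w,\gamma)$ can be found in polynomial time after preprocessing, for balanced inputs on graphs in $\mathcal G$ and $\|\mathbf w\|\le1$.*
3. *For every $\gamma$ and $L$, some learner attains the margin bound for balanced inputs on each $G\in\mathcal G$, with training and prediction in polynomial time after preprocessing.*
4. *The optimum of Max-2-CSP on $\mathcal G$ has a polynomial-time approximation scheme.*

*The polynomials may depend on $\gamma$, $L$ and $\mathcal G$, but not on $G$. The equivalence of 1, 2 and 4 needs only randomized Gap-ETH.*

That 1 implies 4 is a theorem of [20]. Section 3 shows that 1 implies 2 and 3. Sections 4 and 5 prove the converses.

## 3 Algorithms for fragile classes

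### 3.1 Decoding

If every graph in $\mathcal G$ has a $(1/2,k_0)$-cover, then all cliques have at most $h=2k_0+2$ vertices. Write $s(y)=\langle\mathbf w,\Phi(x,y)\rangle$. Let $E'$ be the distance $E$ with each $\omega_c$ rounded down to an integer. Figure 1 gives the decoder.

> **Inputs:** A balanced $x$, a rational $\mathbf w$ with $\|\mathbf w\|\le2$, a margin $\gamma$, and the sets of a $(\gamma/4h,k)$-cover with their tree decompositions.
>
> **Algorithm:** Start from a fixed labeling $y$. Repeat the following until no set $X$ of the cover changes $y$.
> - Find a $z$ that maximizes $s(z)-\frac\gamma2E'(x,y,z)$ among labelings equal to $y$ on $X$.
> - If the maximum exceeds $s(y)$, replace $y$ by $z$.
>
> **Output:** $y$.

**Fig. 1.** The decoder. Ties are broken deterministically.

**Theorem 2.** *The decoder returns a member of $\mathcal C(x,\mathbf w,\gamma)$. For fixed $\gamma$ and $k$ it runs in polynomial time.*

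*Proof.* The objective is a sum over cliques, so dynamic programming on $G-X$ maximizes it. A move increases $s$, so it changes a clique with $\omega_c\ge1$, and therefore increases $s$ by more than $\gamma$. Since $|s|\le2|x|$, there are at most $4|x|/\gamma$ moves.

Let $y$ be the output and $z$ any labeling. Let $z^X$ equal $y$ on $X$ and $z$ elsewhere. The stopping rule gives

$$s(z^X)-s(y)\le\tfrac\gamma2E'(x,y,z^X)\le\tfrac\gamma2E(x,y,z).$$

The labelings $z$ and $z^X$ differ on a clique $c$ only if $y_c\ne z_c$ and $c$ meets $X$. Such a clique contributes at most $4\omega_c$ to $s(z)-s(z^X)$. Each clique meets $X$ with probability at most $\gamma/4$, so

$$\mathbf E_X[s(z)-s(z^X)]\le\tfrac\gamma2E(x,y,z).$$

Adding the two inequalities gives $s(z)-s(y)\le\gamma E(x,y,z)$. ∎

### 3.2 Generalization bound

Put $\beta=\gamma/4$. To each nonzero feature vector $\phi$ in the sample associate $\mathbf u=\phi/\lceil\|\phi\|\rceil$. A *candidate* is a sum of at most $\tau$ vectors $\pm\beta\mathbf u$, replaced by $0$ if its norm exceeds $2$. Each candidate $\mathbf w'$ defines a predictor, namely the decoder run with $\mathbf w'$ and margin $\gamma/2$. The learner returns the predictor with the smallest empirical loss.

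**Theorem 3.** *On a fragile class, this learner attains the margin bound. For fixed $\gamma$ it runs in polynomial time after preprocessing.*

*Proof.* A candidate is described by $\tau$ entries, each either empty or a triple (example, part, sign). There are at most $(2n\ell+1)^\tau$ descriptions, which gives the running time.

Let $\mathbf w$ minimize $\mathcal L(\cdot,\gamma,S)$ in the unit ball, and start from $\mathbf w'=0$. While some $\mathbf u$ has $|\langle\mathbf w-\mathbf w',\mathbf u\rangle|>\beta$, add $\pm\beta\mathbf u$ to $\mathbf w'$, with the sign of this inner product. Each step reduces $\|\mathbf w-\mathbf w'\|^2$ by more than $\beta^2$. So the process ends at a candidate with

$$|\langle\mathbf w-\mathbf w',\phi\rangle|\le\tfrac\gamma2\|\phi\|$$

for every feature vector in the sample. It follows that $\mathcal C(x_i,\mathbf w',\gamma/2)\subseteq\mathcal C(x_i,\mathbf w,\gamma)$ for all $i$. By Theorem 2, the selected predictor has empirical loss at most $\mathcal L(\mathbf w,\gamma,S)$.

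Now fix a description, reading an invalid entry as empty. Its predictor is determined by $\tau$ of the examples. The mean loss on the other $n-\tau$ examples exceeds the empirical loss by at most $2\tau/n$. Apply the relative-entropy form of Hoeffding's inequality to these examples, and take a union bound over descriptions. This gives (1). ∎

## 4 Robust networks

### 4.1 The structure theorem

A *channel* in $G$ consists of two distinct *ends* $a,b\in V$, a *territory* $T\subseteq V\setminus\{a,b\}$, and a *bandwidth* $f\in(0,1]$. A *network* is a finite family of channels. The *load* of a vertex is the total bandwidth of the channels whose territory contains it. A network has *order* $\lambda$, a positive integer, if every load is at most $\lambda^2$.

A channel is *open* in a subgraph $H$ if $H$ contains a path between its ends with all inner vertices in its territory. Let $W_H(a,b)$ be the total bandwidth of the open channels with ends $a,b$, truncated at $1$. Define

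$$\operatorname{dens}(H)=\max_{\emptyset\ne U\subseteq V}\ \frac1{|U|}\sum_{\{a,b\}\subseteq U}W_H(a,b).$$

The density cannot increase when we pass to a subgraph of $H$. The density of a disjoint union is the larger of the two densities.

**Theorem 4.** *If $\mathcal G$ is not fragile, there is an $\epsilon\in(0,1)$ with the following property. For every $K$ there are a graph $G\in\mathcal G$, a network in $G$ of some order $\lambda$, and edge weights $\omega\ge0$ such that*

$$\operatorname{dens}(G-F)>K\lambda\quad\text{for all }F\subseteq\mathcal E(G)\text{ with }\omega(F)\le\epsilon\,\omega(\mathcal E(G)).\tag{2}$$

We prove the contrapositive. For the rest of this section, and in the appendices, we assume that for every $\epsilon$ there is a $K(\epsilon)$ for which (2) never holds. We must show that $\mathcal G$ is fragile. All constants may depend on $\mathcal G$.

The first lemma turns the assumption into a statement about vertices.

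**Lemma 1.** *For every $\epsilon>0$ there is a positive integer $k(\epsilon)$ with the following property. Let $H$ be a subgraph of a member of $\mathcal G$, with a network of order $\lambda$ and vertex weights $\mu\ge0$. Then some $X$ with $\mu(X)\le\epsilon\mu(V(H))$ has $\operatorname{dens}(H-X)\le k(\epsilon)\lambda$.*

*Proof.* By monotonicity it suffices to treat $H=G\in\mathcal G$, extending $\mu$ by zero.

Given $U\subseteq V$, give each edge of $G[U]$ weight $1$ and a channel with empty territory and bandwidth $1$. Give all other edges weight $0$. The assumption with $\epsilon=1/2$ shows that $G[U]$ has at most $2K(1/2)|U|$ edges. Hence $G$ has an orientation with out-degrees at most $\Delta=4K(1/2)$.

Now give each edge the $\mu$-weight of its tail, so that the total edge weight is at most $\Delta\mu(V)$. Apply the assumption with $\epsilon/\Delta$ to the given network, and let $X$ consist of the tails of the deleted edges. ∎

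The next lemma will be applied to vertices of comparable weight.

**Lemma 2.** *For all positive integers $\Delta,r,g$ and all $\epsilon\in(0,1)$ there is an integer $s=s(\Delta,r,g,\epsilon)$ with the following property. Let $G\in\mathcal G$, and let $A$ be a graph of maximum degree at most $\Delta$ on a subset of $V$. Suppose each edge of $A$ is assigned a path in $G$ between its ends, of length at most $r$, and each vertex of $G$ lies on at most $g$ of these paths. Then deleting at most an $\epsilon$ fraction of the vertices of $A$ leaves components of size at most $s$.*

The proof is in Appendix A.

Now fix $G\in\mathcal G$ and vertex weights $\mu$ with total $1$. Vertices of weight zero can be deleted at no cost, so we discard them. Order the others by weight, breaking ties arbitrarily, and write $a\prec b$ if $a$ is the lighter. In a subgraph $H$, let $\operatorname{Reach}_r(v)$ be the set of vertices $u$ joined to $v$ by a path of length at most $r$ on which $u$ is the largest vertex. This set includes $v$.

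**Lemma 3.** *For all $r$ and $\epsilon>0$ there is an integer $m(r,\epsilon)$, independent of $G$ and $\mu$, such that after deleting vertices of total weight at most $\epsilon$, every set $\operatorname{Reach}_r(v)$ has size at most $m(r,\epsilon)$.*

The proof is in Appendix B.

We need one more observation. Call a set $\mathcal P$ of vertex pairs *$k$-sparse* if every vertex set $U$ contains at most $k|U|$ of them. Give a pair the weight of its lighter end. The total weight of a $k$-sparse set is

$$\sum_{\{a,b\}\in\mathcal P}\min\{\mu(a),\mu(b)\}\le\int_0^\infty k\,|\{v:\mu(v)>u\}|\,du\le k.\tag{3}$$

### 4.2 Proof of Theorem 4

Fix $\epsilon\le1/2$ with $1/\epsilon$ an integer. We will delete weight at most $7\epsilon$ and leave tree-width bounded independently of $G$ and $\mu$. The argument works because $k(\epsilon)$ does not depend on the network, so one application of Lemma 1 controls many scales at once.

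**Parameters.** Put $k=k(\epsilon)$ and $J=2k/\epsilon$. Start from $r_0=1$ and $\rho_0=2$, and define recursively

$$m_j=m\Big(r_j,\frac{\epsilon}{J+1}\Big),\qquad t_j=(J+1)m_j^3,\qquad R_j=\frac{(J+1)t_jm_j}{\epsilon},$$

$$\Delta_j=\frac{2k\rho_j}{\epsilon},\qquad s_j=s\big(\Delta_j,\ r_j,\ m_j^2+\Delta_j,\ \epsilon\rho_j^{-1/\epsilon}\big),$$

$$r_{j+1}=(s_j+1)r_j,\qquad \rho_{j+1}=R_{j+1}\,\rho_j^{1/\epsilon}.$$

There is no circularity, since $R_{j+1}$ is determined by $r_{j+1}$.

**Step 1: Bounding reachability.** Apply Lemma 3 for each $j=0,\dots,J$. At total cost $\epsilon$ we obtain an induced subgraph $H_1$ in which $|\operatorname{Reach}_{r_j}(v)|\le m_j$ for all $v$ and $j$.

**Step 2: Making links sparse.** A *$j$-link* between $a$ and $b$ is a path of length at most $r_j$ whose inner vertices all have weight at most $\min\{\mu(a),\mu(b)\}/R_j$. Every edge is a $j$-link. If a link has inner vertices, the largest of them is its *top*.

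Build a network in $H_1$ as follows. Each edge gets a channel with empty territory and bandwidth $1$. For each $j\le J$, each pair $a,b$, and each top $z$ of a $j$-link between them, add a channel of bandwidth $1/t_j$. Its territory consists of the inner vertices of all $j$-links between $a$ and $b$ with top $z$.

If $v$ is in this territory, then $a,b,z\in\operatorname{Reach}_{r_j}(v)$. So every load is at most $\sum_jm_j^3/t_j=1$. By Lemma 1, deleting weight at most $\epsilon$ gives a graph $H_2$ with $\operatorname{dens}(H_2)\le k$.

Next, whenever the $j$-links in $H_2$ between a pair $a\prec b$ have fewer than $t_j$ distinct tops, delete these tops. For given $a$ and $j$ there are at most $m_j$ choices of $b$, since $b\in\operatorname{Reach}_{r_j}(a)$. The cost is therefore at most $\sum_j m_jt_j/R_j=\epsilon$. Call the resulting graph $H_3$.

Let $\mathcal P_j$ be the set of pairs joined in $H_3$ by an $i$-link for some $i\le j$. These sets stay fixed during all later deletions. A pair in $\mathcal P_J$ either is an edge or has, for some $i$, at least $t_i$ distinct tops of $i$-links in $H_2$. In both cases $W_{H_2}=1$ on the pair. Hence $\mathcal P_J$ is $k$-sparse.

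**Step 3: Choosing a scale.** The *ratio* of a pair is the weight of its heavier end divided by that of its lighter end. For $0\le j<J$, call a pair in $\mathcal P_J$ *critical for $j$* if it lies in $\mathcal P_{j+1}\setminus\mathcal P_j$ or has ratio in $(\rho_j,\rho_{j+1}]$.

Each pair is critical for at most two values of $j$. By (3), for some $j$ the critical pairs have total weight at most $2k/J=\epsilon$. Fix this $j$ and delete their lighter ends. Every remaining pair in $\mathcal P_j$ is either *flat*, with ratio at most $\rho_j$, or *steep*, with ratio greater than $\rho_{j+1}$.

**Step 4: Cutting the flat graph.** Delete the vertices that lie in more than $\Delta_j$ flat pairs. By (3), their weight is at most $2\rho_jk/\Delta_j=\epsilon$.

Divide the vertices into bands $\rho_j^i\le\mu(v)<\rho_j^{i+1}$, $i\in\mathbb Z$. Delete the bands in the lightest residue class of $i$ modulo $1/\epsilon$, at cost at most $\epsilon$. A flat pair joins equal or adjacent bands. So within each remaining component of the graph of flat pairs, weights differ by a factor of at most $\rho_j^{1/\epsilon}$.

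Assign to each flat pair a link that witnesses its membership in $\mathcal P_j$. A vertex is an end of at most $\Delta_j$ of these links, and an inner vertex of at most $m_j^2$. Apply Lemma 2 to each component. It deletes at most an $\epsilon\rho_j^{-1/\epsilon}$ fraction of the vertices of the component, hence at most an $\epsilon$ fraction of its weight.

We have now deleted weight at most $7\epsilon$. Let $U$ be the set of remaining vertices, and call the components of the flat graph on $U$ *clusters*. Each has at most $s_j$ vertices.

**Step 5: The tree decomposition.** Let $G^*$ be the graph on $U$ whose edges are the pairs in $\mathcal P_j$. It contains $G[U]$. For a cluster $Q$, let $N(Q)\subseteq U$ be the set of heavier ends of steep pairs whose lighter end lies in $Q$. For $a\in N(Q)$,

$$\mu(a)>\rho_{j+1}\rho_j^{-1/\epsilon}\max_{v\in Q}\mu(v)=R_{j+1}\max_{v\in Q}\mu(v).\tag{4}$$

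We claim that $N(Q)$ is a clique of $G^*$. Two distinct members $a,b$ are joined in $G^*$ by a path through $Q$ with at most $s_j+1$ edges. Replace each edge by a link in $H_3$ of length at most $r_j$. The result is a walk of length at most $r_{j+1}$, and each of its inner vertices is in $Q$ or is lighter than a vertex of $Q$. By (4), the walk contains a $(j+1)$-link. So $\{a,b\}\in\mathcal P_{j+1}$. The pair is not critical, because both ends remain. Hence it lies in $\mathcal P_j$, as claimed. Sparsity now gives $|N(Q)|\le2k+1$.

Add the clusters in decreasing order of their largest weight. By (4), the neighbors of $Q$ that are present when $Q$ is added are exactly $N(Q)$. Being a clique, they lie in one bag of the tree decomposition built so far. Attach the bag $Q\cup N(Q)$ to it. This shows that $G[U]$ has tree-width at most $\max_{j<J}s_j+2k$.

Since $\epsilon$ and $\mu$ were arbitrary, $\mathcal G$ is fragile. ∎

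## 5 Lower bounds

The loss used in this section is a weighted Hamming loss on one bit per vertex. Each label set has a distinguished label $\bot$. The loss $L(x,y,z)$ is the fraction of vertices, weighted by $\omega_{\{v\}}$, at which exactly one of $y_v,z_v$ equals $\bot$.

**Theorem 5.** *Let $\mathcal G$ be a class that is not fragile, and assume Gap-ETH. There are $\epsilon,\gamma>0$ such that for every $c$ there is a graph $G\in\mathcal G$ on which no randomized algorithm does any of the following in time $O(\mathrm{size}^c)$.*

*(a) Distinguish satisfiable instances of Max-2-CSP from instances in which every labeling violates more than an $\epsilon$ fraction of the weight.*

*(b) Find a member of $\mathcal C(x,1,\gamma)$ for a balanced input $x$ with $d=1$.*

*(c) Given such an $x$ and a labeling $y$, distinguish the case $\mathcal C(x,1,\gamma)=\{y\}$ from the case that no weight makes $y$ the unique maximizer of the score.*

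*Under non-uniform Gap-ETH, $G$ can be chosen so that the following also holds.*

*(d) For infinitely many input sizes there is a distribution on balanced examples with $d=1$ such that $\mathcal L(1,\gamma,S)\le0.03$ for every sample $S$, while every predictor computed by a circuit of size $|x|^c$ has expected loss greater than $0.4$.*

Parts (a) and (b) rule out statements 4 and 2 of Theorem 1. Part (d) rules out statement 3, since for $n=|x|$ and $\delta=1/2$ the right side of (1) is below $0.4$ once $|x|$ is large.

### 5.1 Embedding a formula in a network

Put $\theta=\eta/12$ and $K_0=\lceil(2/\theta)\ln(12/\eta)\rceil$. These constants do not depend on the graph.

**Lemma 4.** *Fix a graph $G$, a network of order $\lambda$ with rational bandwidths, and an integer $K\ge K_0$. Put $q=2^{20BK_0N/K}$. A randomized reduction running in time $q^{O(1)}\mathrm{poly}(N)$ maps a formula as in Gap-ETH to nonempty label sets of size at most $q$ and a relation on each edge. With probability $1-o(1)$ as $N\to\infty$, it succeeds and the following hold.*

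- *If the formula is satisfiable, some labeling satisfies every edge.*
- *If the formula is far, no labeling satisfies all edges of a subgraph $H$ with $\operatorname{dens}(H)>K\lambda$.*

*Proof.* The number $M$ of clauses satisfies $N/3\le M\le BN$. Put $p=K_0/(K\lambda)$, and make the following independent choices.

- For each vertex $a$, a set $I_a$ that contains each variable with probability $\theta p$.
- For each vertex $a$, a set $\Gamma_a$ that contains each clause with probability $p$.
- For each channel $e$, a set $Q_e$ that contains each variable with probability equal to the bandwidth $f_e$.

Consider a channel $e$ with ends $a,b$, taken in either order. For every clause $C\in\Gamma_a$ and every variable $i$ of $C$ in $I_b\cap Q_e$, create a *wire* on $e$.

A label of $v$ consists of a bit for each variable in $I_v$, a satisfying assignment for each clause in $\Gamma_v$, and a bit for each wire whose channel has $v$ in its territory. A wire thus has a value at each vertex of the territory. Its value at $b$ is $b$'s bit for $i$. Its value at $a$ is the value of $i$ in $a$'s assignment for $C$. An edge is satisfied if every wire that has a value at both of its endpoints has the same value at both.

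A satisfying assignment of the formula gives a labeling that satisfies every edge.

*Size.* The expected number of bits in a label is at most

$$\theta pN+3pM+6M\theta p^2\lambda^2\le10BK_0N/K.$$

Since $G$ and the network are fixed, this number is a sum of $O(N)$ indicators, each dependent on $O(1)$ others. By Chebyshev's inequality, with probability $1-o(1)$ no label has more than $20BK_0N/K$ bits. Otherwise the reduction gives up.

*Soundness.* Suppose the formula is far. The number of subgraphs is constant, so it suffices to treat one $H$ with $\operatorname{dens}(H)>K\lambda$. Let $U$ attain the maximum in the definition of density. Removing a vertex from $U$ cannot increase the ratio, so

$$\sum_{b\in U}W_H(a,b)\ge K\lambda\quad\text{for every }a\in U.$$

Say that $b\in U$ *shows* the variable $i$ to $a\in U$ if $i\in I_b\cap Q_e$ for some channel $e$ between them that is open in $H$. Since $1-e^{-u}\ge\min\{u,1\}/2$, this has probability at least $\theta pW_H(a,b)/2$. These events are independent for different $b$. So the probability that no vertex shows $i$ to $a$ is at most $e^{-\theta K_0/2}\le\eta/12$.

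By Chebyshev's inequality again, the following hold with probability $1-o(1)$:

- For every $a\in U$, at most $\eta M/2$ clauses contain a variable that is not shown to $a$.
- $\sum_{b\in U}|I_b|\le2\theta pN|U|$.

These events depend only on the sets $I_b$ and $Q_e$. Fix such sets.

Let $\sigma$ be an assignment of bits to the pairs $(b,i)$ with $b\in U$ and $i\in I_b$. For $a\in U$, define an assignment $\sigma_a$ to the formula. It copies each variable from the first vertex that shows it to $a$, and sets variables that are not shown to $0$. At least $\eta M/2$ clauses are violated by $\sigma_a$ and contain only variables shown to $a$.

Suppose one of these clauses lies in $\Gamma_a$. In a labeling that extends $\sigma$ and satisfies $H$, each wire on an open channel has equal values at its ends. So $a$'s assignment for the clause agrees with $\sigma_a$. This is impossible, because that assignment satisfies the clause.

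The sets $\Gamma_a$ are independent of each other and of the sets already fixed. So $\sigma$ extends to a labeling that satisfies $H$ with probability at most

$$(1-p)^{\eta M|U|/2}\le e^{-\eta pN|U|/6}.$$

There are at most $2^{2\theta pN|U|}=2^{\eta pN|U|/6}$ choices of $\sigma$. A union bound completes the proof. ∎

### 5.2 Proof of Theorem 5

Take $\epsilon$ from Theorem 4, decreased if necessary to be rational, and put $\gamma=\epsilon/100$. Given $c\ge1$, choose $K$ large, and take $G$, the network and $\omega$ from Theorem 4. Property (2) can be written as finitely many strict inequalities, so we may take the weights and bandwidths rational.

In each part below, a solution gives a procedure of cost $2^{O(cN/K)}\mathrm{poly}(N)$ that distinguishes satisfiable formulas from far ones. The constant in the exponent does not depend on $K$ or $G$. For large $K$ this contradicts Gap-ETH.

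**Part (a).** Use the relations of Lemma 4 with the weights $\omega$. For a far formula, the set $F$ of edges violated by any labeling has $\operatorname{dens}(G-F)\le K\lambda$. By (2), it carries more than an $\epsilon$ fraction of the weight.

**A minimal subgraph.** Let $U$ be a minimal vertex set such that (2) holds with $G[U]$ in place of $G$. The edges of $G[U]$ have positive total weight, since otherwise all of them could be deleted. Normalize this weight to $1$.

For nonempty $Z\subseteq U$, let $\mathcal E_Z$ be the set of edges of $G[U]$ with an end in $Z$. Suppose $F\subseteq\mathcal E_Z$ contains all edges between $Z$ and $U\setminus Z$. Then

$$\operatorname{dens}(G[Z]-F)\le K\lambda\quad\Longrightarrow\quad\omega(F)>\epsilon\,\omega(\mathcal E_Z).\tag{5}$$

Indeed, by minimality, $G[U\setminus Z]$ has a set $F'$ of at most an $\epsilon$ fraction of its edge weight whose deletion leaves density at most $K\lambda$. If (5) failed, $F\cup F'$ would violate (2) for $G[U]$.

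**The input.** Each $v\in U$ receives the labels of Lemma 4 and a new label $\bot$. The other vertices have only the label $\bot$, and zero features. Call an edge of $G[U]$ *good* if both ends are $\bot$, or if neither is and its relation is satisfied. Let $\pi_v$ be the weighted degree of $v$ in $G[U]$, so that $\sum_v\pi_v=2$. The features are scalars:

- An edge $e$ of $G[U]$ has feature $\omega_e$ if it is good, and $-\omega_e$ otherwise.
- A vertex $v\in U$ has feature $-\epsilon\pi_v/4$ if its label is $\bot$, and $\epsilon\pi_v/4$ otherwise.

This input $x$ is balanced, and a scaling that depends only on $G$, $\omega$ and $\epsilon$ makes it integral. Let $s$ be the score for $\mathbf w=1$, and let $y^\bot$ be the labeling that is $\bot$ everywhere.

Suppose the formula is far, and let $z\ne y^\bot$. Let $Z$ be the set where $z$ is not $\bot$, and let $F$ be the set of edges of $G[U]$ that are not good. Lemma 4 and (5) give $\omega(F)>\epsilon\,\omega(\mathcal E_Z)$. Also $\sum_{v\in Z}\pi_v\le2\omega(\mathcal E_Z)$, and hence $E(x,z,y^\bot)\le3\omega(\mathcal E_Z)$. Therefore

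$$s(z)-s(y^\bot)=\frac\epsilon2\sum_{v\in Z}\pi_v-2\omega(F)<-\epsilon\,\omega(\mathcal E_Z)\le-\frac\epsilon3E(x,z,y^\bot).$$

It follows that

$$\mathcal C(x,1,\gamma)=\{y^\bot\}.\tag{6}$$

Suppose instead that the formula is satisfiable. Let $y^*$ satisfy all relations and avoid $\bot$ on $U$. Every $z$ has $s(y^*)-s(z)\ge\epsilon L(x,y^*,z)$ and $E(x,y^*,z)\le3$. So

$$L(x,y^*,z)\le3\gamma/\epsilon=0.03\quad\text{for all }z\in\mathcal C(x,1,\gamma).\tag{7}$$

**Part (b).** By (6) and (7), a member of $\mathcal C(x,1,\gamma)$ equals $y^\bot$ exactly when the formula is far.

**Part (c).** Take $y=y^\bot$. For a far formula we have (6). For a satisfiable one, $y^*$ beats $y^\bot$ when $\mathbf w>0$. When $\mathbf w<0$, changing a single vertex with $\pi_v>0$ beats $y^\bot$. When $\mathbf w=0$, all labelings tie.

**Part (d).** We use the standard passage from learning to small circuits; compare [21]. Let $\mathcal X_N$ be the set of inputs produced from satisfiable or far formulas on $N$ variables when the conclusions of Lemma 4 hold. Pad them to a common size $2^{O(N/K)}$, and label each by $y^*$ or $y^\bot$ as appropriate. By (6) and (7), every sample has $\mathcal L(1,\gamma,S)\le0.03$.

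Suppose that for all large $N$, every distribution on $\mathcal X_N$ admits a circuit of size $|x|^c$ with expected loss at most $0.4$. The loss is an average over vertices. So for some vertex, testing whether its predicted label is $\bot$ separates the two kinds of input with error at most $0.4$.

By the minimax theorem, some distribution over such tests has error at most $0.4$ on every input in $\mathcal X_N$. By Hoeffding's inequality and a union bound, the majority of some $O(|x|)$ tests is correct on all of $\mathcal X_N$. Compose this circuit with the reduction, repeat $\mathrm{poly}(N)$ times, take a majority, and fix the random choices. The result is a circuit of size $2^{O(cN/K)}\mathrm{poly}(N)$ that distinguishes satisfiable formulas from far ones. ∎

## A Proof of Lemma 2

It suffices to show that every nonempty $A$ as in the lemma has a nonempty vertex set $Z$ with $|Z|\le s$ and at most $\epsilon|Z|$ edges leaving it. We can then delete the outer ends of these edges, set $Z$ aside, and continue with the rest of $A$.

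Put $\kappa=\epsilon^2/(4\Delta^2)$ and $s=(\Delta+1)^t$, where $t$ is a large even integer chosen below. Suppose there is no such $Z$. Let $\mathbf L$ be the Laplacian of $A$, and let $P=I-\mathbf L/(2\Delta)$. This matrix is symmetric, doubly stochastic and positive semidefinite. Write $|A|$ for the number of vertices.

**Walks spread out.** Let $\xi$ be a vector supported on at most $s$ vertices. We use the usual Cheeger argument. Summing over the level sets of $\xi^2$ and applying Cauchy–Schwarz gives

$$\epsilon\|\xi\|^2\le\sum_{ab\in\mathcal E(A)}|\xi_a^2-\xi_b^2|\le\sqrt{\xi'\mathbf L\xi}\,\sqrt{2\Delta}\,\|\xi\|.$$

Hence $\xi'P\xi\le(1-\kappa)\|\xi\|^2$. A walk of $t$ steps from $a$ stays in a ball with at most $s$ vertices, and the restriction of $P$ to this ball has norm at most $1-\kappa$. So for all $a,b$,

$$P^t(a,b)\le(1-\kappa)^t.\tag{8}$$

**The network.** Consider a sequence $v_0,\dots,v_t$ with $v_0\ne v_t$ and $\prod_iP(v_{i-1},v_i)>0$. Give it a channel with ends $v_0,v_t$ and bandwidth

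$$\frac{1}{2(1-\kappa)^t}\prod_{i=1}^tP(v_{i-1},v_i).$$

The territory is the union of the paths assigned to the edges it traverses, with the two ends removed. By (8), the total bandwidth between any pair is at most $1$, so truncation has no effect.

Since $P$ is doubly stochastic, the products of all sequences whose $i$th step goes from $u$ to $v$ sum to $P(u,v)$. Each vertex of $G$ lies on at most $g$ assigned paths. So every load is at most $tg(1-\kappa)^{-t}$, and the network has an order

$$\lambda\le2\sqrt{tg}\,(1-\kappa)^{-t/2}.$$

**Enough walks survive.** Weight each vertex of $G$ by the number of assigned paths that contain it. The total weight is at most $r\Delta|A|$. Apply Lemma 1 with $\epsilon'=\kappa/(4r)$, obtaining a set $X$. It meets the paths of at most $\kappa\Delta|A|/4$ edges of $A$.

Let $\tilde P$ be $P$ with the entries of these edges set to zero. Then $\mathbf 1'\tilde P\mathbf 1\ge(1-\kappa/4)|A|$. Since $\tilde P$ is symmetric and $t$ is even, Jensen's inequality applied to its spectral decomposition gives

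$$\mathbf 1'\tilde P^t\mathbf 1\ge(1-\kappa/4)^t|A|.$$

By (8), closed walks contribute at most $(1-\kappa)^t|A|$ to this sum. Every other walk counted by $\tilde P^t$ has a channel that is open in $G-X$. Therefore

$$\frac12\left[\Big(\frac{1-\kappa/4}{1-\kappa}\Big)^t-1\right]\le\operatorname{dens}(G-X)\le2k(\epsilon')\sqrt{tg}\,(1-\kappa)^{-t/2}.$$

Since $1-\kappa/4>\sqrt{1-\kappa}$, this fails for some even $t$ that depends only on $\Delta,r,g,\epsilon$ and the class. This contradiction proves the lemma. ∎

## B Proof of Lemma 3

We use induction on $r$, starting from $m(0,\epsilon)=1$. To pass from $r$ to $r+1$, first delete weight at most $\epsilon/3$ so that all sets $\operatorname{Reach}_r(v)$ have size at most $m=m(r,\epsilon/3)$.

A *jump* from $a$ to $b$, where $a\prec b$, is a path between them of length at most $r+1$ whose inner vertices all precede $a$. For each pair joined by a jump, create a channel of bandwidth $1$. Its territory consists of the inner vertices of all jumps between the pair. If $v$ lies in this territory, then $a,b\in\operatorname{Reach}_r(v)$. So the network has order $m$.

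By Lemma 1, after deleting further weight at most $\epsilon/3$, the pairs still joined by a jump form a $k(\epsilon/3)m$-sparse set. Put $m'=\lceil3k(\epsilon/3)m/\epsilon\rceil$. By (3), the vertices that have jumps to more than $m'$ others have total weight at most $\epsilon/3$. Delete them as well.

In the remaining graph, take a path that witnesses $u\in\operatorname{Reach}_{r+1}(v)$. Traverse it from $v$, and mark each vertex that is larger than all earlier ones. The first marked vertex is $v$ and the last is $u$. Consecutive marked vertices are joined by a jump, and there are at most $r+1$ such jumps. Hence $|\operatorname{Reach}_{r+1}(v)|\le(m'+1)^{r+1}$, and we take this number as $m(r+1,\epsilon)$. ∎
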